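# A Short Convergence Proof for Client-Edge-Cloud Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Federated Learning averages client models often at edge servers and occasionally at a cloud server. Liu, Zhang, Song and Letaief gave convergence bounds for this scheme, HierFAVG, with convex and non-convex losses. Existing analyses control the drift of the models one level of the hierarchy at a time. We instead compare HierFAVG with a copy of itself whose gradients are all evaluated along centralized gradient descent. The copy can be written down explicitly, and one scalar recursion then handles both levels and both classes of losses. This gives short, complete proofs of the two convergence theorems, with smaller error terms. For convex losses, the deviation bound drops from exponential to quadratic in the aggregation intervals.

## I. Introduction

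Federated Learning (FL) trains a shared model while the data stay on the devices that produced them. In the Federated Averaging (FAVG) algorithm [1], clients take several gradient steps on their own losses and a server averages the results. Liu et al. [2] placed edge servers between the clients and the cloud, so that most averaging takes place over short links. They stated two convergence theorems for the resulting HierFAVG algorithm, one convex and one non-convex.

Their analysis follows the two-layer analysis of S. Wang et al. [3]. One first bounds the deviation of the averaged model from centralized gradient descent, and then transfers the progress of gradient descent to the averaged model. The hierarchy makes the first step difficult. Clients drift away from their edge, edges drift away from each other, and the first drift feeds the second. The final version of [2] states separate convex and non-convex deviation lemmas without proof, and quotes the convex transfer step from [3].

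Later analyses treat the levels in turn. Yang et al. [4], who also allow momentum, use a virtual sequence for every edge and edge interval in addition to one for the cloud. Chen et al. [5], who also allow mobility, use recursions for virtual edge and cloud models. J. Wang et al. [6] insert a client drift estimate into an edge drift estimate. Their result covers stochastic gradients and has a better order in the step size. However, it uses mean-square divergences and a step size inversely proportional to the cloud interval, so it does not cover the parameter range of [2].

Is it necessary to follow the two drifts at all? We show that it is not. If all clients evaluate their gradients at the centralized iterate, their average is exactly that iterate and their drift is an explicit sum. The true algorithm stays close to this *frozen-gradient run*, and aggregation at either level cannot increase the average distance between the two. The proof needs no edge-level sequence, no induction over edge intervals and no separate deviation argument for convex losses.

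The centralized comparison sequence and the convex transfer argument are due to [3]; we reprove what we use. The frozen-gradient run is a moving version of a device of Mishchenko, Khaled and Richtárik [7], who compare random reshuffling with partial sums of gradients evaluated at the optimum. It also resembles the change of variables in classical averaging theory [8]. The only results used without proof are the textbook inequalities (3) and (4).

## II. Federated Learning Systems

This section fixes the learning problem and writes HierFAVG as a single update rule.

### A. Learning Problem

There are $N$ clients. Client $i$ holds a fraction $p_i>0$ of the data and has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$. For any family $(x_i)$ indexed by the clients, we write
$$\mathbb E\,x_i=\sum_{i=1}^N p_ix_i .$$
The global loss is $F=\mathbb E\,F_i$. It has a minimizer $w^*$, and $F^*=F(w^*)$.

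The clients are partitioned into sets $\mathcal C^\ell$, one for each edge server. The edge loss $F^\ell$ is the $p$-weighted average of the $F_i$ over $\mathcal C^\ell$. When $i$ and $\ell$ occur together, $\ell$ is the edge of client $i$.

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. Smoothness, convexity and Lipschitz continuity are preserved by averaging. They therefore pass from the sample losses to the $F_i$, and from the $F_i$ to $F$.

### B. Client-Edge-Cloud Hierarchical FL

Edges aggregate every $\kappa_1$ steps, and the cloud aggregates every $\tau=\kappa_1\kappa_2$ steps. The aggregation $A_k$ at time $k$ replaces each member $x_i$ of a family by

- the weighted average over all clients, if $\tau$ divides $k$;
- the weighted average over $\mathcal C^\ell$, if $\kappa_1$ divides $k$ but $\tau$ does not;
- $x_i$ itself, otherwise.

Each $A_k$ is linear. By its definition and the triangle inequality,
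$$\mathbb E\,A_k[x_i]=\mathbb E\,x_i,\qquad \mathbb E\|A_k[x_i]\|\le \mathbb E\|x_i\|. \tag{1}$$

HierFAVG starts all clients at the same point and performs $K=B\tau$ updates
$$w_i(k+1)=A_{k+1}\big[w_i(k)-\eta(k)\nabla F_i(w_i(k))\big], \tag{2}$$
where $\eta(k)=\eta_q>0$ for $(q-1)\tau\le k<q\tau$. The averaged model is $w(k)=\mathbb E\,w_i(k)$. Two-layer FAVG is the case $\kappa_2=1$.

## III. Convergence Analysis of HierFAVG

We prove one deviation bound, compare it with the constants of [2], and deduce the two theorems.

### A. Definitions

The $q$-th *cloud interval* $\{q\}$ runs from time $(q-1)\tau$ to time $q\tau$. Within a fixed interval we write $\eta=\eta_q$ and use a superscript for the local time $0\le t\le\tau$. Thus $w^t=w((q-1)\tau+t)$, and likewise for $w_i^t$. The *centralized sequence* of the interval is
$$u^0=w^0,\qquad u^{t+1}=u^t-\eta\nabla F(u^t).$$

**Definition 1 (Gradient divergence [2]).** Let $\delta_i$ and $\Delta^\ell$ satisfy, for all $x$,
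$$\|\nabla F_i(x)-\nabla F^\ell(x)\|\le\delta_i,\qquad \|\nabla F^\ell(x)-\nabla F(x)\|\le\Delta^\ell .$$
Set $\delta=\mathbb E\,\delta_i$ and $\Delta=\mathbb E\,\Delta^\ell$.

With $a=1+\eta\beta$, the constants in the theorems of [2] are as follows (see Remark 4 for misprints there):
$$
\begin{aligned}
h(x,\delta)&=\frac{\delta}{\beta}(a^x-1)-\eta\delta x,\\
G_c&=h(\tau,\Delta)+\Big[1+\frac{\kappa_1}{2}(\kappa_2^2+\kappa_2-2)\Big]h(\kappa_1,\delta),\\
G_{nc}&=h(\tau,\Delta)+\Big[1+\tau\,\frac{a^\tau-1}{a^{\kappa_1}-1}\Big]h(\kappa_1,\delta).
\end{aligned}
$$

We use two standard facts [9, Lemma 1.2.3 and Theorem 2.1.5]. A $\beta$-smooth function $f$ satisfies
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac\beta2\|y-x\|^2. \tag{3}$$
If $f$ is also convex, then
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1\beta\|\nabla f(x)-\nabla f(y)\|^2. \tag{4}$$

The gradient step $x\mapsto x-\eta\nabla f(x)$ is $a$-Lipschitz by the triangle inequality. If $f$ is convex and $\eta\le2/\beta$, expanding the squared distance and applying (4) shows that the step is $1$-Lipschitz. Also, (3) gives
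$$F(u^t)-F(u^{t+1})\ge\eta\big(1-\tfrac{\beta\eta}{2}\big)\|\nabla F(u^t)\|^2. \tag{5}$$

### B. Convergence

The hierarchy enters the analysis only through the following lemma.

**Lemma 1 (Deviation).** *Suppose that each $F_i$ is $\beta$-smooth and each map $T_i(x)=x-\eta\nabla F_i(x)$ is $\lambda$-Lipschitz. Define $g(0)=0$ and*
$$g(t+1)=\lambda g(t)+\eta^2\beta\big[\Delta\,t+\delta\,(t\bmod\kappa_1)\big]. \tag{6}$$
*Then $\|w^t-u^t\|\le g(t)$ for $0\le t\le\tau$.*

*Proof.* Define the frozen-gradient run by
$$v_i^0=w^0,\qquad v_i^{t+1}=A_{t+1}\big[v_i^t-\eta\nabla F_i(u^t)\big].$$
By (1), $\mathbb E\,v_i^t=u^t$. Hence $\|w^t-u^t\|\le D_t:=\mathbb E\|w_i^t-v_i^t\|$.

Let $t<\tau$, and let $m=t-(t\bmod\kappa_1)$ be the time of the latest aggregation. In the frozen run, an edge aggregation replaces $\nabla F_i$ by $\nabla F^\ell$ in all increments made so far. Therefore
$$u^t-v_i^t=\eta\sum_{s=0}^{t-1}(\nabla F^\ell-\nabla F)(u^s)+\eta\sum_{s=m}^{t-1}(\nabla F_i-\nabla F^\ell)(u^s),$$
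and so $\mathbb E\|u^t-v_i^t\|\le\eta[\Delta\,t+\delta\,(t\bmod\kappa_1)]$.

Subtracting the updates of the two runs gives
$$w_i^{t+1}-v_i^{t+1}=A_{t+1}\Big[T_i(w_i^t)-T_i(v_i^t)+\eta\big(\nabla F_i(u^t)-\nabla F_i(v_i^t)\big)\Big].$$
By (1), $D_{t+1}\le\lambda D_t+\eta\beta\,\mathbb E\|u^t-v_i^t\|$. Since $D_0=0$, it follows that $D_t\le g(t)$. ∎

Write $g_c$ for the solution of (6) with $\lambda=1$, which applies to convex losses when $\eta\le 2/\beta$. Write $g_{nc}$ for the solution with $\lambda=a$, which always applies.

**Lemma 2 (Constants).** *We have*
$$g_c(\tau)=\frac{\eta^2\beta\tau}{2}\big[(\tau-1)\Delta+(\kappa_1-1)\delta\big]\le G_c, \tag{7}$$
$$g_{nc}(\tau)=h(\tau,\Delta)+\frac{a^\tau-1}{a^{\kappa_1}-1}\,h(\kappa_1,\delta)\le G_{nc}. \tag{8}$$

*Proof.* Since $h(0,\delta)=0$ and $h(x+1,\delta)=a\,h(x,\delta)+\eta^2\beta\delta x$,
$$h(x,\delta)=\eta^2\beta\delta\sum_{s=0}^{x-1}a^{x-1-s}s\ \ge\ \eta^2\beta\delta\,\frac{x(x-1)}2 .$$
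Both equalities follow by unrolling (6) and splitting the $\delta$-sum into $\kappa_2$ blocks of length $\kappa_1$. The inequality in (8) is immediate. The last display also gives $g_c(\tau)\le h(\tau,\Delta)+\kappa_2h(\kappa_1,\delta)$, and the bracket in $G_c$ equals $1+\frac{\kappa_1}{2}(\kappa_2+2)(\kappa_2-1)\ge\kappa_2$. ∎

**Remark 1.** The deviation enters Theorem 1 below through $g_c(\tau)/\tau$, so (7) makes the two design guidelines of [2] explicit.

1. For fixed $\tau$, this quantity decreases linearly as $\kappa_1$ is reduced.
2. If $\Delta=0$, it does not depend on $\kappa_2$.

We now transfer the progress of the centralized sequence to HierFAVG. The case $M=G_c$ of the next statement is Theorem 1 of [2], with the conditions it inherits from Lemma 1 there.

**Theorem 1 (Convex).** *Let each $F_i$ be convex, $\rho$-Lipschitz and $\beta$-smooth, and let the step size $\eta$ be fixed. Take any $M\ge g_c(\tau)$, and set*
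$$\omega=\min_{1\le q\le B}\|w((q-1)\tau)-w^*\|^{-2},\qquad \varphi=\omega\big(1-\tfrac{\beta\eta}{2}\big).$$
*Suppose that, for some $\varepsilon>0$,*

1. $\eta\le1/\beta$;
2. $\eta\varphi-\rho M/(\tau\varepsilon^2)>0$;
3. $F(u^\tau)-F^*\ge\varepsilon$ *in every cloud interval;*
4. $F(w(K))-F^*\ge\varepsilon$.

*Then*
$$F(w(K))-F^*\le\frac{1}{K\Big(\eta\varphi-\dfrac{\rho M}{\kappa_1\kappa_2\,\varepsilon^2}\Big)} .$$

*Proof.* As in [3], we follow the reciprocal of the loss gap. Let $e_q=F(w(q\tau))-F^*$. In interval $\{q\}$ let $\theta_t=F(u^t)-F^*$, so that $\theta_0=e_{q-1}$.

The gradient step of $F$ is $1$-Lipschitz and fixes $w^*$. Hence $\|u^t-w^*\|\le\omega^{-1/2}$, and convexity gives $\theta_t\le\omega^{-1/2}\|\nabla F(u^t)\|$. By (5),
$$\theta_t-\theta_{t+1}\ge\eta\varphi\,\theta_t^2 .$$
Thus $\theta_t$ decreases, and conditions 3 and 4 make every $\theta_t$ and every $e_q$ at least $\varepsilon$. Dividing by $\theta_t\theta_{t+1}\le\theta_t^2$ and summing over $t$ gives
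$$\frac1{\theta_\tau}-\frac1{e_{q-1}}\ge\tau\eta\varphi .$$
By Lemma 1, $e_q-\theta_\tau\le\rho M$, so
$$\frac1{e_q}-\frac1{\theta_\tau}=-\frac{e_q-\theta_\tau}{e_q\theta_\tau}\ge-\frac{\rho M}{\varepsilon^2}.$$
Adding these two inequalities over $q=1,\dots,B$ yields $1/e_B\ge K\eta\varphi-B\rho M/\varepsilon^2$. The right side is positive by condition 2, and we take reciprocals. ∎

For non-convex losses the step size may change between cloud intervals, so we show it in the notation. Inequality (10) below is Theorem 2 of [2].

**Theorem 2 (Non-convex).** *Let each $F_i$ be $\rho$-Lipschitz and $\beta$-smooth, and let $\eta_q\le1/\beta$ for all $q$. Let $\eta(K)$ be any number in $(0,1/\beta]$, for example $\eta_B$. Then*
$$\sum_{k=0}^{K}\eta(k)\|\nabla F(w(k))\|^2\le2\,[F(w(0))-F^*]+4\rho\sum_{q=1}^Bg_{nc}(\tau;\eta_q). \tag{9}$$
*In particular, with $S=\sum_{k=1}^K\eta(k)$,*
$$
\begin{aligned}
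\frac1S\sum_{k=1}^{K}\eta(k)\|\nabla F(w(k))\|^2\le{}&\frac{4[F(w(0))-F^*]}{S}+\frac{4\rho}{S}\sum_{q=1}^BG_{nc}(\eta_q)\\
&+\frac{2\beta^2}{S}\sum_{q=1}^B\kappa_1\kappa_2\,G_{nc}(\eta_q)^2 .
\end{aligned} \tag{10}
$$

*Proof.* Fix an interval and write $g=g_{nc}$. Since $\|\nabla F\|\le\rho$, Lemma 1 gives
$$\|\nabla F(w^t)\|^2\le\|\nabla F(u^t)\|^2+2\rho\beta\,g(t).$$
By (6), $\eta\beta\,g(t)\le g(t+1)-g(t)$. Together with (5), this gives
$$\eta\|\nabla F(w^t)\|^2\le2\,[F(u^t)-F(u^{t+1})]+2\rho\,[g(t+1)-g(t)].$$
Both brackets telescope. Using $F(u^\tau)\ge F(w^\tau)-\rho g(\tau)$, we obtain
$$\eta\sum_{t=0}^{\tau-1}\|\nabla F(w^t)\|^2\le2\,[F(w^0)-F(w^\tau)]+4\rho\,g(\tau).$$
Sum over the intervals and add $\eta(K)\|\nabla F(w(K))\|^2\le2[F(w(K))-F^*]$, which follows from (5) for one gradient step from $w(K)$. This proves (9), and (10) follows from (8). ∎

**Remark 2 (Diminishing step sizes).** Under the hypotheses of Theorem 2, suppose that $\sum\eta_q=\infty$ and $\sum\eta_q^2<\infty$. By (6), the numbers $\gamma_q=g_{nc}(\tau;\eta_q)=O(\eta_q^2)$ are summable. So (9) stays bounded and the left side of (10) tends to zero.

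If the losses are also convex, then $\|w(q\tau)-w^*\|$ grows by at most $\gamma_q$ in interval $\{q\}$, and is bounded by some $R$. The gaps $e_q$ converge, because $0\le e_q\le e_{q-1}+\rho\gamma_q$. Since $e_q\le R\|\nabla F(w(q\tau))\|$, (9) gives $\sum\eta_{q+1}e_q^2<\infty$. Hence $e_q\to0$, without conditions 2–4.

**Remark 3 (Interval endpoints).** The time $k=q\tau$ lies in two cloud intervals, and [2] does not specify which step size weights it in (10). We used the step taken from that point. For a fixed step size there is no difference. For varying step sizes, the other choice can be handled as follows.

Put $G=G_{nc}$, $r=\|\nabla F(w^\tau)\|$ and $z=\frac\eta2\nabla F(w^\tau)$. Apply (3) at $w^\tau$ and at $u^{\tau-1}$, with $1/\eta$ in place of $\beta$:
$$
\begin{aligned}
F(w^\tau)+\tfrac{3\eta}{8}r^2&\le F(w^\tau+z)\le F(u^\tau+z)+\rho G\\
&\le F(u^{\tau-1})-\tfrac\eta2\|\nabla F(u^{\tau-1})\|^2+\tfrac\eta8r^2+\rho G .
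\end{aligned}
$$
Add (5) for $t\le\tau-2$, and use $\|\nabla F(w^t)\|^2\le2\|\nabla F(u^t)\|^2+2\beta^2G^2$ for $t<\tau$. The result is
$$\eta\sum_{t=0}^{\tau}\|\nabla F(w^t)\|^2\le4\,[F(w^0)-F(w^\tau)]+4\rho G+2\eta\beta^2\tau G^2 .$$
This sum includes both endpoints. Summing over $q$ gives (10) for either choice of weights, with a factor $\eta_q$ inside its last sum. The factor makes all terms scale alike under a change of the units of $F$, and it can be dropped when $\eta_q\le1$.

**Remark 4 (The printed statements).** We have read [2] with the following corrections. The first three restore the formulas of [3], on which it relies.

1. The last term of $h$ is $-\eta\delta x$, as in [3, Eq. (11)]. The printed $-\eta\beta x$ would bound a norm by a negative number when $\delta=\Delta=0$.
2. The constant $\omega$ involves the squared distance to $w^*$, as in [3, Lemma 2]. With the printed loss gap in its place, the bound fails already for one client. Replacing $(F,\eta)$ by $(cF,\eta/c)$ leaves the iterates unchanged, but multiplies the left side by $c$ and the right side by $c^2$.
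3. The undefined $T$ in Theorem 1 of [2] is $K$. Reading it as $B$ gives a weaker statement.
4. The condition $\eta\le1/\beta$ from Lemma 1 of [2] is kept in the non-convex theorem, where some restriction is necessary. Take one client with loss $x^2/2$ on $[-1,1]$ and $|x|-\frac12$ elsewhere. With $\eta=2$ and $w(0)=1$, the gradient has norm $1$ at every step.

Finally, Eq. (2) of [2] gives a second expression for $G_c$, in which the bracket is $\frac12(\kappa_2^2+\kappa_2-1)(\kappa_1+1)$. This is also at least $\kappa_2$, so Theorem 1 covers both expressions.

## IV. Conclusions

We derived both convergence theorems for HierFAVG from the single recursion (6), obtained by comparing the algorithm with its frozen-gradient run. The argument removes the exponential terms from the convex bound and the squared deviation term from the non-convex bound. Apart from (1), the aggregation rule enters Lemma 1 only through the explicit drift of the frozen run, so other aggregation schedules can be studied by recomputing that one quantity.
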